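# Learning Finite Automata from Queries: The Price of Forgetting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how the number of membership and equivalence queries needed to learn a deterministic finite automaton depends on the memory of the learner. For $n$ states, $k$ letters and counterexamples of length $O(n)$, a learner that retains $B$ bits between rounds needs $kn^3/2^{B/((k-1)n)}$ queries, and this many suffice, up to logarithmic factors. This holds from $B=\Theta(n\log k)$ almost up to the size of the automaton. The same number of queries is attained in total work space larger by a factor $1+O(1/k)$ and an additive $O(n\log\log n)$. For counterexamples of a larger polynomial length $m$, polynomial-time learning has a sharp threshold at $m\log k$ bits. The lower bounds are unconditional, and they allow randomization, any number of equivalence queries, and arbitrary hypotheses.

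## 1 Introduction

Deterministic finite automata (dfa) can be learned in polynomial time from membership and equivalence queries [Ang87, RS93, KV94]. In their unified account of these algorithms, Balcázar, Díaz, Gavaldà and Watanabe [BDGW97, Section 5] point out a choice left to the implementer. Rebuilding the hypothesis after each counterexample takes $O(kn^3)$ queries, whereas remembering the answers takes $O(kn^2)$ queries and more memory. They end by asking whether the number of queries has to depend on the length $m$ of the counterexamples.

Both points lead to the question of how much a learner has to remember. The best bound we know of belongs to the TTT algorithm [IHS14], which uses $O(kn)$ machine words besides the current counterexample. This is optimal if the hypothesis must be stored. A learner with a teacher, however, can write its hypothesis out piece by piece, and can ask again for what it has forgotten.

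Our main result is that the two implementations above are essentially the ends of an optimal tradeoff. For $m=O(n)$, the query complexity with $B$ retained bits is

$$\tilde\Theta\big(kn^3\cdot 2^{-B/((k-1)n)}\big)$$

(Corollary 5.2). For fixed $k$, describing a dfa takes about $(k-1)n\log n$ bits [DKS02]. Thus a learner that retains a fraction $0<\alpha<1$ of this amount needs $\tilde\Theta(n^{3-\alpha})$ queries. We also give an algorithm that stays within comparable space at every moment (Theorem 4.4). It rests on a substitute for discrimination trees that takes $O(\log\log n)$ bits per state.

As for $m$, the *number* of queries need not depend on it when computation is free [CF20]. We prove that the memory must. A learner that can hold 99% of a counterexample needs $2^{\Omega(n/\log m)}$ queries, while room for one counterexample and $O(n\log k)$ more bits is essentially enough for polynomial time (Corollary 5.4). Likewise, with dfa hypotheses of reasonable size, some membership queries must be almost as long as the counterexamples (Theorem 5.5).

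Earlier lower bounds for this problem [BDGW94, BDGW97, KGV23] trade one kind of query against the other and do not involve memory. Memory-bounded learning has been studied for random examples, notably by Raz [Raz16], and for regular languages presented by positive data [FPP+26]. In those models the learner asks no membership queries.

## 2 Preliminaries

The target $T$ is accepted by a dfa with at most $n$ states over an alphabet $\Sigma$ of size $k$, where $2\le k\le n$. We write $T(x)\in\{0,1\}$ for membership and $\lambda$ for the empty word. Words $u,v$ *agree* on a set $F$ if $T(ue)=T(ve)$ for all $e\in F$; an $e$ for which this fails *separates* them. They are *equivalent* if they agree on $\Sigma^\star$. Logarithms are binary, and a tilde hides powers of $\log(nm)$.

The learner is told $n$ and a bound $m\ge 2n$. A membership query returns $T(x)$. An equivalence query returns a misclassified word of length at most $m$, or YES if there is none. Our algorithms use hypotheses with at most $n$ states, for which YES means exact equivalence. For other hypotheses this convention only strengthens the lower bounds.

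As is usual for space-bounded oracle machines [LL76], queries are written on one-way, write-only tapes that are not charged as memory. There is one tape for each kind of query, so membership queries may be asked while a hypothesis is half written. A membership query erases its own tape, and an equivalence query erases both. A counterexample can be read until the learner starts writing its next query, and is then withdrawn. Past random choices are available only if stored.

**Definition 2.1** *A* round *begins at the start of the computation or when a counterexample is withdrawn, and ends with the next equivalence query. A learner* retains $B$ bits *if there are at most $2^B$ configurations in which a round can begin. It* works in space $B$ *if it has at most $2^B$ configurations altogether.*

Let $Q(B)$ be the least $Q$ such that some learner retaining $B$ bits obtains YES within $Q$ queries with probability at least $2/3$, for every target and teacher. Queries of both kinds are counted. Such a learner may use any languages as hypotheses, and any amount of time and space inside a round.

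## 3 Compact Packs

An observation pack [BDGW97] consists of access strings and of experiments that tell them apart. Written in full, these words may take $nm$ letters. We keep the access strings inside a prefix-closed set and the experiments suffix-closed, so that each new word costs one letter. This section adapts ideas from [Ang87, IHS14, HS22] to our needs.

**Definition 3.1** *A* compact pack *is a triple $(P,S,E)$ such that:*

- *$P$ is a prefix-closed set of pairwise inequivalent words;*
- *$\lambda\in S\subseteq P$, and no two words of $S$ agree on $E$;*
- *$E$ is suffix-closed and $1\le |E|\le|S|$.*

The words of $S$ are the *access strings* and those of $E$ the *experiments*. All three sets have at most $n$ elements. Both $P$ and $E$ are trees with a letter on each edge, so a parenthesized listing stores the pack in $O(n\log k)$ bits. We refer to a word by its rank in the listing.

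### 3.1 Closing a Compact Pack

The *rows* of the pack are the $k|P|+1$ words of $P\cup P\Sigma$. The pack is *closed* if every row $u$ agrees on $E$ with an access string, which is then unique and is denoted $\gamma(u)$. A closed pack gives a hypothesis with states $S$, initial state $\lambda$, transitions $\delta(s,a)=\gamma(sa)$, and accepting states $S\cap T$.

To close a pack, repeatedly take a row that agrees with no access string, *from $P$ if possible*, and put it in both $S$ and $P$. When a row outside $P$ is taken, every word of $P$ already agrees with an access string. The new word is therefore inequivalent to all of them, as the definition requires.

### 3.2 Absorbing a Counterexample

Call a word $y$ a *splitter* of a closed pack if $T(uy)\ne T(\gamma(u)y)$ for some row $u$. This can be tested by going once through the rows.

**Lemma 3.2** *Given a closed compact pack and a counterexample to its hypothesis, one can add a word to $P$ or to $E$ so that closing gives a compact pack again. Finding the word takes $O((kn+m)\log m)$ evaluations of $\gamma$ and $O(kn\log m)$ further queries.*

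Proof. Let $s_i$ be the state of the hypothesis after $i$ letters of the counterexample, and let $v_i$ be the remaining suffix. The first and last values of $T(s_iv_i)$ differ. As in [RS93], binary search finds an $i$ with $T(s_iv_i)\neq T(s_{i+1}v_{i+1})$, and then $v_{i+1}$ is a splitter. Since $\lambda$ is not a splitter, a second binary search finds a suffix $av$, with $a\in\Sigma$, such that $av$ is a splitter and $v$ is not.

Choose a row $u$ with $T(uav)\ne T(sav)$, where $s=\gamma(u)$, taking $u$ from $P$ if possible.

If $u\in P$, then $ua$ and $sa$ are rows. As $v$ is not a splitter, $\gamma(ua)\neq\gamma(sa)$, so some $e\in E$ separates $ua$ from $sa$. Add $ae$ to $E$. Now $u$ agrees with no access string, so closing enlarges $S$ and restores $|E|\le|S|$.

If $u\notin P$, consider any $p\in P$. Either $\gamma(p)\ne s$, and $E$ separates $p$ from $u$, or $T(pav)=T(sav)\ne T(uav)$. Hence $u$ can be added to $P$. □

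The learning algorithm starts by closing $(\{\lambda\},\{\lambda\},\{\lambda\})$ and applies the lemma to each counterexample. Since $|P|+|E|$ grows each time, there are fewer than $2n$ rounds.

Only the latest counterexample is needed. Encoded in blocks of $n$ letters, it takes $\mu+O(n\log k+\log m)$ bits, where

$$\mu=(1+1/n)\,m\log k .$$

Evaluating $\gamma(u)$ by comparing $u$ with every access string on every experiment needs only counters. This gives:

**Theorem 3.3** *There is a deterministic polynomial-time algorithm that learns dfa in space $\mu+O(n\log k+\log m)$.*

## 4 Implementations of Compact Packs

We now spend memory to evaluate $\gamma$ faster. Fix an integer $b$ with $0\le b\le\log n$ and let $g=\lceil n/2^b\rceil$. The plan is to keep $b$ bits per transition, which locate its endpoint among $g$ candidates, and to recover the endpoint with about $g$ queries. The obstacle is that we must also know which experiments separate those candidates.

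### 4.1 Hints

If space is free inside a round, suffix-closure removes the obstacle.

**Theorem 4.1** *There is a deterministic polynomial-time algorithm that learns dfa with $O(kn^3/2^b+kn^2\log m)$ queries and retains*

$$(k-1)nb+\mu+O(n\log k+\log m)$$

*bits.*

Proof. Before ending a round, cut the listing of $P$ into at most $2^b$ intervals of at most $g$ words. For each of the $(k-1)|P|+1$ rows $u\notin P$, record as a *hint* the interval containing $\gamma(u)$. Retain the hints, the pack, the bits $T(p)$ for $p\in P$, and the new counterexample.

The next round starts by rebuilding the table of values $T(ue)$, for all rows $u$ and experiments $e$. It takes the experiments in order of length. For $p\in P$, the entry $T(pe)$ needs no query: if $e=\lambda$ it was retained, and if $e=ae'$ it is the entry of row $pa$ in the earlier column $e'$.

For a row $u\notin P$, let $C_u$ consist of the words in its interval that agree with $u$ on the columns already done. This set contains $\gamma(u)$. If its words all have the same entry in column $e$, that entry is $T(ue)$. Otherwise query $ue$, and $C_u$ shrinks. So each row costs fewer than $g$ queries.

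With the table in memory, evaluating $\gamma$ is free. Rebuilding and Lemma 3.2 together cost $O(kn(g+\log m))$ queries per round. Entries that are new to the table cost $O(kn^2)$ over the whole run. □

### 4.2 Directories

The rebuilt table is large. To work in small space at all times we need to identify a row without the table, and also without a discrimination tree, whose labels take about $\log n$ bits per state.

A natural method is to sample the candidates, find an experiment on which many of them differ from the row, and discard those. It fails when the row sides with nearly all candidates on every experiment, as the zero vector does among unit vectors. We show that such rows can be peeled off in a logarithmic number of layers.

Let $V\subseteq S$, and let $F$ be a set of experiments on which no two words of $V$ agree. Put $L=\lfloor\log n\rfloor+1$ and $\theta=1/(2L)$. Say that $v\in V$ is *central* in $U\subseteq V$ if there is a set $C\subseteq U$, with $|C|\ge2$, such that each $e\in F$ separates $v$ from fewer than $\theta|C|$ words of $C$. The following count is in the spirit of Littlestone's mistake trees [Lit88].

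**Lemma 4.2** *Let $V=V_0\supseteq V_1\supseteq\cdots\supseteq V_L$, where every word of $V_{j+1}$ is central in $V_j$. Then $V_L$ is empty.*

Proof. We show by induction on $j$ that, for $v\in V_j$ and $A\subseteq F$ with $|A|+j\le L$, at least $2^j$ words of $V$ agree with $v$ on $A$. This is clear for $j=0$.

Let $v\in V_{j+1}$, let $|A|+j+1\le L$, and let $C$ witness that $v$ is central in $V_j$. More than half of $C$ agrees with $v$ on $A$, so some $v'\in C$ other than $v$ does. Pick $e\in F$ separating $v$ from $v'$. The induction hypothesis, applied to $v$ and to $v'$ with $A\cup\{e\}$, gives two disjoint sets of $2^j$ words that agree with $v$ on $A$.

Since $2^L>n$, the lemma follows. □

**Lemma 4.3** *For a nonempty $V\subseteq S$ one can build, with $\tilde O(n|V|)$ queries, a* directory *of*

$$O\big(|V|\,(\log(2n/|V|)+\log\log n)\big)$$

*bits. A search in the directory for a word $u$ takes $\tilde O(|V|)$ queries, and returns $v$ whenever $u$ agrees on $E$ with some $v\in V$. Building and searching take polynomial time and space $O(n\log\log n+\log m)$. Their error probability can be made any inverse polynomial in $nm$.*

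Proof. We first choose $F$. Start with the set $V$ and go through $E$, trying each experiment on all words of the current set. When an experiment divides the set, put it in $F$, treat the smaller part recursively with the remaining experiments, and continue with the larger part. There are $|V|-1$ divisions, so $|F|<|V|$, and $F$ separates all pairs. Each word meets each experiment at most once. A call stores its sets as bit vectors relative to the set it received. These sizes at least halve with each nested call, so $O(n)$ bits suffice.

The procedure Narrow$(u,U)$ starts with $C=U$ and repeats the following while $|C|\ge2$.

1. For every $e\in F$, estimate within $\theta/3$ the fraction of $C$ that $e$ separates from $u$, using polylogarithmically many random words of $C$.
2. If some estimate is at least $2\theta/3$, take the first such $e$ and remove from $C$ all words it separates from $u$. Otherwise stop.

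When the estimates are accurate, each removal takes at least a fraction $\theta/3$ of $C$. We may therefore cut the loop off after $O(\log^2 n)$ iterations, and Narrow makes $\tilde O(|V|)$ queries. Moreover, if $v\in U$ and an accurate run of Narrow$(v,U)$ does not end with $C=\{v\}$, then $v$ is central in $U$.

Let $\rho$ be a large multiple of $\log(nm)$ and put $V_0=V$. For each $j<L$ and $v\in V_j$, run Narrow$(v,V_j)$ a total of $\rho$ times, and put $v$ in $V_{j+1}$ unless every run ends with $\{v\}$. With high probability all estimates are accurate, and then $V_L=\emptyset$ by Lemma 4.2.

The *level* of $v$ is the largest $j$ with $v\in V_j$. A word whose runs succeed with probability below $1/2$ passes $\rho$ runs with probability below $2^{-\rho}$. So, with high probability, every $v$ succeeds at its own level with probability at least $1/2$.

The directory consists of $V$, $F$ and the levels. The two sets are stored as the gaps between consecutive ranks, which gives the stated size.

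To search for $u$, run Narrow$(u,V_j)$ a total of $\rho$ times for each $j<L$. Return a sole survivor that agrees with $u$ on $F$, if one appears. Narrow sees $u$ only through the experiments in $F$. Hence, if $u$ agrees with $v$, these runs are distributed as the runs for $v$, and with high probability $v$ is returned. □

A directory remains valid when $E$ grows, since it uses only $F$.

### 4.3 Working in Small Space

**Theorem 4.4** *There is a randomized polynomial-time algorithm that learns dfa with $\tilde O\big((kn+m)\,n^2/2^b\big)$ queries and works in space*

$$(k+O(1))\,nb+\mu+O(n\log k+n\log\log n+\log m).$$

Proof. We partition $S$ in two ways, both by order of creation, and keep a directory for every part.

The *groups* are the consecutive runs of $g$ access strings, the last one possibly incomplete. Each row $u$ has a $b$-bit *tag* naming the group of $\gamma(u)$. Thus $\gamma(u)$ is evaluated by one search, with $\tilde O(g)$ queries. When an access string is created, the directory of the last group is rebuilt. This costs $\tilde O(n^2g)$ queries over the run.

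The *batches* have distinct powers of two as sizes. A new access string forms a batch by itself, and batches of equal size are merged, following Bentley and Saxe [BS80]. Each string takes part in at most $\log n$ merges, so these directories cost $\tilde O(n^2)$ queries in all. They serve to classify a row that has no tag yet: search every batch, and compare the row with each result on all of $E$. This takes $\tilde O(n)$ queries, and happens at most $kn+1$ times.

It remains to close the pack after an experiment $e$ is added. Keep a copy of the old group directories and go through the old rows, those in $P$ first. For each row $u$, find its old representative $s$ in the copy.

- If $T(ue)=T(se)$, nothing changes.
- If not, and $u$ is the first such row for $s$, make $u$ an access string, tag it with its new group, and note that group next to $s$.
- Every later such row for $s$ agrees with that first one on the enlarged $E$, and receives the noted tag.

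Finally, classify the new rows through the batches, creating access strings when necessary. This last step also closes the pack after a word is added to $P$. The order used is the one required in Section 3.1.

Closing, applying Lemma 3.2 and writing the hypothesis take $\tilde O(kn+m)$ evaluations of $\gamma$ per round. This gives the bound on queries. There are polynomially many directory operations, so all are correct with probability at least $2/3$. If an error would make the algorithm exceed its bounds, it stops.

The tags take $(kn+1)b$ bits and are updated in place. The group directories, their copy and the notes take $O(nb+n\log\log n)$ bits. The batch directories take $O(n\log\log n)$ bits, because $\sum_{2^j\le n}2^j\log(2n/2^j)=O(n)$. One bit per word of $P$ tells whether its successors are still untagged. Stored ranks are adjusted at each insertion. □

The term $m$ in the number of queries is harmless when the memory is smaller than the automaton, since then $m\le\mu=O(kn\log n)$.

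## 5 Lower Bounds and Open Problems

The first lower bound uses a target with two parts. One is a table of transitions that can only be found by trial, similar to the one in [BDGW97, Theorem 7.3]. The other is a list of secret words, which forces many equivalence queries, as in [BDGW94]. The teacher discloses a secret only when the hypothesis has the whole table right, so the learner must rebuild the table once per secret. We bound the cost of rebuilding by summing over configurations, in the manner of Borodin and Cook [BC82].

**Theorem 5.1** *For every real $b\ge0$ with $2^b\le n/(200\log n)$,*

$$Q\big((k-1)nb\big)=\Omega\Big(\frac{kn^3}{2^b\log^3 n}\Big).$$

Proof. Let $n$ be large, and put

$$B=(k-1)nb,\qquad r=\lfloor n/\log n\rfloor,\qquad h=\lceil7\log_k n\rceil,\qquad d=\lfloor r/h\rfloor .$$

Fix a prefix-closed set of $n-2r-1$ words. It has $(k-1)(n-2r-1)+1$ one-letter extensions outside itself, none of them a prefix of another. Name them $v_1,\dots,v_d$ and $u_1,\dots,u_N$. Then $N\ge(k-1)n(1-4/\log n)$, which implies $B\le N(b+5)$.

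Let $0$ be a letter. Choose $X\in\{0,\dots,r-1\}^N$ and $z_1,\dots,z_d\in\Sigma^h$ uniformly and independently, and let

$$T=\{u_i0^{X_i}\mid i\le N\}\ \cup\ \{v_jz_j\mid j\le d\}.$$

A dfa for $T$ consists of the prefix-closed set, a chain of $r$ states ending in the accepting state, $d$ paths of $h$ states, and a sink. It has at most $n$ states.

Call $u_i0^x$, for $x<r$, a *table word*, and call $v_jz$, for $z\in\Sigma^h$, a *word of lock $j$*. The teacher returns the first misclassified table word, if there is one. If there is none we call the round *complete*, and the teacher returns the first misclassified word of the lowest-numbered lock that has one. Failing that, it gives any legal answer.

Let $q=\lfloor Nr/(192\cdot2^b)\rfloor$, so that $q\ge N$, and let $Q=dq\le n^4$. We prove two claims about the first $Q$ queries.

*With probability $1-o(1)$, every complete round has more than $q$ membership queries.* Fix the $z_j$, a starting configuration $\sigma$, and the random choices of one round. Call a query *open* if it is a table word $u_i0^x$ and no table word with the same $i$ has been answered YES earlier in the round. The answer to any other membership query is determined by the $z_j$ and the earlier answers. So a round with at most $q$ membership queries is determined by the positions of its open queries answered YES, and there are at most $N$ of these. The hypothesis of a complete round determines $X$. Hence the round is complete within $q$ membership queries for at most

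$$\sum_{i\le N}\binom qi\le(3q/N)^N\le r^N2^{-N(b+6)}$$

values of $X$.

Let $p(\sigma,X)$ be the probability of this event over the random choices of the round. Summing over the $2^B$ configurations gives $\mathbf E_X\sum_\sigma p(\sigma,X)\le2^{-N}$. Whatever the past, a round is complete within $q$ membership queries with probability at most $\sum_\sigma p(\sigma,X)$. The claim therefore fails with probability at most $Q2^{-N}$.

*With probability $1-o(1)$, none of the first $d$ complete rounds ends in YES.* Fix $X$ and all random choices of the learner, and consider a modified dialogue. Membership queries on lock $j$ are answered NO until the $j$-th complete round has ended. That round is answered with the first misclassified word of locks $1,\dots,j$, and the dialogue stops if there is none.

In this dialogue, everything up to and including the $j$-th complete hypothesis is independent of $z_j$. So the probability that $v_jz_j$ is queried by then, or that this hypothesis is right on all words of lock $j$, is at most $(Q+1)k^{-h}$. If neither happens for any $j$, the real and modified dialogues coincide through the first $d$ complete rounds, and each of these receives a counterexample. The claim fails with probability at most $d(Q+1)n^{-7}$.

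Only a complete round can end in YES. By the two claims, the learner succeeds within $dq$ queries with probability $o(1)$. Finally, $dq=\Omega(kn^3/(2^b\log^3n))$. □

The counterexamples that matter in this proof come from a fixed set of $n^{O(1)}$ words. Letting the learner consult the latest one for free would add only $O(\log n)$ bits, so the bound does not depend on counterexamples being withdrawn.

**Corollary 5.2** *Let $m=O(n)$. There is a constant $c$ such that, whenever*

$$c\,n\log k\le B\le(k-1)\,n\log\frac{n}{200\log n},$$

*$Q(B)$ is $O\big(kn^3\,2^{-B/((k-1)n)}\big)$ and $\Omega\big(kn^3\,2^{-B/((k-1)n)}/\log^3n\big)$.*

Proof. The lower bound is Theorem 5.1. For the upper bound, use Theorem 4.1 with $b=\lfloor(B-cn\log k)/((k-1)n)\rfloor$. As $\log k\le k-1$, this is within $c+1$ of $B/((k-1)n)$. □

We turn to long counterexamples. The target has a description of length independent of $m$, so one might hope to keep only a short summary of each counterexample. This is not possible. The target below checks a few secret positions of a long word, an idea familiar from bounded-storage cryptography [Dzi06].

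**Theorem 5.3** *There is a constant $c>0$ such that, for all $0<\varepsilon<1$,*

$$Q\big((1-\varepsilon)\,m\log k\big)\ge c\cdot2^{\,c\,\varepsilon^3n/\log m}.$$

Proof. Put $\eta=\varepsilon/8$, $\ell_0=\lceil\log_km\rceil$, $\ell_1=\lceil\ell_0/\eta\rceil$, $\ell=\ell_0+\ell_1$ and $t=\lfloor\eta n/(8\ell)\rfloor$. The statement is trivial if $t=0$. Otherwise let $M=\lfloor m/(t\ell)\rfloor-1$.

Read a word as a sequence of blocks, each made of an *address* of $\ell_0$ letters and a *content* of $\ell_1$ letters. Blocks with address $0$ are delimiters, and the first $t$ delimiters end *sections* $1,\dots,t$. Choose uniformly and independently contents $Y(i,j)$, for $1\le i\le t$ and $1\le j\le M$, and addresses $\kappa_1,\dots,\kappa_t\in\{1,\dots,M\}$. The target accepts a word if it has $t$ sections and, in each section $i$, the first block with address $\kappa_i$ exists and has content $Y(i,\kappa_i)$.

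A dfa for it keeps the section number, the position in the block, and three bits. These tell whether the section has passed its check, and whether the address being read matches $0$ or $\kappa_i$. With an accepting state and a sink, there are at most $8t\ell+2\le n$ states. The word $w_Y$ whose $i$-th section lists all blocks $(j,Y(i,j))$ has length at most $m$, and is accepted for every $\kappa$.

For a word $x$, let $A_i$ be the number of $j$ whose first block in section $i$ has content $Y(i,j)$. Say that $x$ is *near* $Y$ if $\sum_iA_i>(1-\eta)tM$. If $x$ is not near $Y$, the inequality of the means gives

$$\Pr_\kappa[x\in T]\le\prod_i(A_i/M)\le(1-\eta)^t. \tag{1}$$

On the other hand, for a fixed $x$,

$$\Pr_Y[x\text{ is near }Y]\le2^{tM}k^{-(1-\eta)tM\ell_1}\le k^{-(1-2\eta)tM\ell_1}\le k^{-(1-\varepsilon/2)m}. \tag{2}$$

Here we used $\eta\ell_1\ge1$, $\ell_1\ge(1-\eta)\ell$, and $tM\ell\ge m-2t\ell\ge(1-\eta)m$.

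The teacher returns $w_Y$ if the hypothesis accepts no word of length at most $m$. Otherwise it takes the first such word accepted, which we call the *witness* of the hypothesis. It returns the witness if this is not in $T$, and gives any legal answer if it is.

Consider the modified dialogue, cut off after $Q$ queries, in which every membership query is answered NO and every witness is returned. It is independent of $\kappa$ and contains no YES. In it, the membership queries and the witness of a round depend only on the starting configuration and the random choices of that round.

Sum (2) over the configurations and over the at most $Q$ words of a round, as in the proof of Theorem 5.1, and then over the at most $Q$ rounds. The probability that any of these words is near $Y$ is at most $Q^2k^{-\varepsilon m/2}$. If none is near, then by (1) the real dialogue differs from the modified one with probability at most $Q(1-\eta)^t$. A successful learner therefore has

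$$Q^2k^{-\varepsilon m/2}+Q(1-\eta)^t\ge2/3 .$$

The theorem follows, since $\eta t=\Omega(\varepsilon^3n/\log m)$. □

Taking $\varepsilon=n^{-1/4}$ and comparing with Theorem 3.3 gives a sharp threshold.

**Corollary 5.4** *Let $m\le n^{O(1)}$. The least space in which dfa can be learned in polynomial time is $\Theta(m\log k)$. If $m/n\to\infty$, it is $(1\pm o(1))\,m\log k$.*

One could instead let the learner read counterexamples for free and charge it for the membership queries it writes. The same targets show that this does not remove the dependence on $m$. The treatment of equivalence queries follows Angluin's approximate fingerprints [Ang90].

**Theorem 5.5** *Let $m\ge n^2$ and $0<\varepsilon<1$. Consider a randomized learner with unlimited memory, whose hypotheses are dfa with at most $2^{m/n}$ states and whose membership queries have length at most $(1-\varepsilon)m$. It needs at least $c\cdot2^{\,c\,\varepsilon n/\log m}$ queries, for an absolute constant $c>0$.*

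Proof. Use the targets above with empty contents and $t=\lfloor n/(50\ell_0)\rfloor$. We may assume $t\ge1$ and $\varepsilon n\ge6$. Let $M$ be the largest even number with $t(M+1)\ell_0\le m$, so that $M\ge47m/n\ge n$.

A membership query has at most $(1-\varepsilon)t(M+3)\le(1-\varepsilon/2)tM$ blocks. As in (1), it is accepted with probability at most $(1-\varepsilon/2)^t$.

Pair up the addresses $1,\dots,M$ and consider the sets that contain one address from each pair. By Hoeffding's inequality, a greedy choice yields at least $\exp(M/16)>2^{m/n}$ such sets, any two of which satisfy $|A\setminus A'|>M/8$.

Given a hypothesis, we build two words section by section, keeping them in the same state of the hypothesis. From the current state, the listings of two of our sets $A\ne A'$ lead to a common state. Append $A$ to the first word and $A'$ to the second. Then append the complement of $A$ and a delimiter to both.

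The first word is in $T$ for every $\kappa$. The second is in $T$ with probability at most $(7/8)^t$. If the hypothesis rejects both, the teacher returns the first. If it accepts both, the teacher returns the second, unless that word is in $T$.

The dialogue in which all membership queries are answered NO and this exception is ignored is independent of $\kappa$ and contains no YES. The real dialogue departs from it within $Q$ queries with probability at most $Q\max(1-\varepsilon/2,\,7/8)^t$. □

Two gaps remain. The bounds of Corollary 5.2 differ by a factor $\log^3n$. Also, the coefficient $k-1$ is exact for retained memory, whereas for total work space Theorem 4.4 gives only $k+O(1)$. For two letters and $m=O(n)$, we do not know whether space $\alpha n\log n$ suffices for $\tilde O(n^{3-\alpha})$ queries. By Theorem 4.1, a negative answer would have to exploit the shortage of space inside a round.
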